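# Graphs Matched by All Partially Injective Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz, Horváth, Welke, and Wrobel represent a graph by binary features. Each feature records whether a tree maps homomorphically into the graph so that prescribed vertex pairs receive distinct images, where the tree and these pairs together have tree-width at most $k$. We ask which graphs have *all* such features, and call them *$k$-saturated*. For the patterns reached by the refinement operator of Schulz et al., a degree condition gives a complete answer. For $k\ge2$, however, this operator misses patterns, and the full language behaves differently. In unlabeled graphs, minimum degree $O(k\log k)$ still forces saturation. With four edge labels, no degree bound does. Our main result is that, with eight edge labels, deciding $k$-saturation is EXPTIME-complete for every fixed $k\ge 2$, and the smallest non-matching pattern can have doubly exponential size. Hence it is EXPTIME-complete to decide whether two such labeled graphs agree on all features, even if one of the graphs is fixed.

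## 1 Introduction

Schulz et al. [13] proposed *partially injective homomorphisms* as a pattern matching operator between homomorphism and subgraph isomorphism. Their patterns are trees with injectivity constraints on some vertex pairs. If the tree and the constraints together have tree-width at most a constant $k$, matching takes polynomial time. A graph is then represented by the binary vector of the patterns that match it.

A binary feature is useful only if it is absent from some graphs. Under subgraph isomorphism, every finite graph misses some tree. This is no longer true under partial injectivity: every unlabeled pattern of width $k$ is $(k+1)$-colorable and therefore matches $K_{k+1}$. So *which graphs are matched by every pattern of width $k$?* On these *$k$-saturated* graphs the representation is the all-ones vector, whatever frequency threshold and size bound are used. We are not aware of earlier work on this question.

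For the patterns generated by the refinement operator of [13], the answer is a degree condition (Proposition 1). For $k\ge2$, that operator turns out not to generate the whole language for which it was designed. Without labels, the loss is limited, as minimum degree $O(k\log k)$ forces $k$-saturation (Theorem 1). With four edge labels, no degree bound forces even $2$-saturation (Theorem 2). With eight edge labels, we determine the complexity exactly: for each fixed $k\geq2$, recognizing $k$-saturated graphs is *EXPTIME-complete* (Theorem 3). In particular, they have no characterization that can be tested in polynomial time.

Earlier work suggests a much lower complexity. The patterns are acyclic conjunctive queries with inequalities, whose evaluation is well studied (see, e.g., [10]). Saturation is a special case of asking whether two graphs satisfy the same queries. If patterns of width $k$ are not required to be trees, or if they are trees without constraints, this is decidable in polynomial time by existential pebble games [5, 9]. Barceló and Romero [2] proved EXPTIME-completeness for separating examples by a query of fixed tree-width, but they need unboundedly many positive examples. For two examples their problem is polynomial, and separating queries of singly exponential size suffice. Fletcher et al. [8] obtain polynomial time for fragments of the calculus of relations that contain intersection, and note that composition alone gives a PSPACE-complete problem. Comparing homomorphism *counts* over a class of bounded tree-width definable in monadic second-order logic is possible in randomized polynomial time [14]. In contrast, our lower bound needs only a single input graph.

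The source of hardness is the combination of the two restrictions on patterns. Pebble game arguments glue patterns along several vertices, which creates cycles and is thus unavailable for trees. On the other hand, the constraints along a single path can be nested like the brackets of an expression. We use this nesting to evaluate expressions over subsets of $\mathbb Z_{13}$, and these expressions simulate alternating computations.

Sect. 2 fixes the terminology. Sect. 3 defines the problem and proves the two degree conditions. Sect. 4 contains the results on labeled graphs, and Sect. 5 lists what remains open.

## 2 Notions and Notation

Graphs are finite, simple, and undirected. Every edge carries one label from a fixed alphabet $\Lambda$, and we speak of *unlabeled* graphs if $|\Lambda|=1$. We do not use vertex labels. The *label degree* of a nonempty graph is the largest $d$ such that each vertex meets at least $d$ edges of each label in $\Lambda$.

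A *pattern* $(H,\mathcal C)$ consists of an edge labeled tree $H$ and a set $\mathcal C$ of pairs of distinct vertices, called *constraints*. A *match* in $G$ is a label preserving homomorphism from $H$ to $G$ that gives distinct images to the two ends of each constraint. We allow constraints parallel to tree edges, which have no effect on matching. Let $H\langle\mathcal C\rangle$ be the graph with edge set $E(H)\cup\mathcal C$. Its tree-width is the *width* of the pattern, and $|V(H)|$ is the *size* of the pattern. Following [13], $\mathcal L^k$ denotes the set of patterns of width at most $k$. Its subset $\mathcal L^k_{\max}$ consists of the patterns for which $H\langle\mathcal C\rangle$ is a $k$-tree or a complete graph on at most $k+1$ vertices.

We use the following standard facts (see, e.g., [6]). Tree-width does not increase under taking minors or gluing along cliques, and adding a vertex raises it by at most one. Outerplanar graphs have tree-width at most $2$. A graph of tree-width at most $k$ can be completed, by adding edges, to a $k$-tree or to a complete graph on at most $k+1$ vertices. This completion is chordal and $(k+1)$-colorable, and if it has at least two vertices, then two of them have degree at most $k$. Conversely, $(k+1)$-colorable chordal graphs have tree-width at most $k$.

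To *multiply* a vertex is to replace it by $k+1$ nonadjacent copies, each inheriting its labeled edges. Let $G$ arise from a graph $B$ by multiplying some vertices, and let $(H,\mathcal C)\in\mathcal L^k$. Suppose a homomorphism $H\to B$ never sends both ends of a constraint to the same unmultiplied vertex. Then it *lifts* to a match in $G$: select the copies according to a proper $(k+1)$-coloring of $H\langle\mathcal C\rangle$.

The *cube* over $\Lambda$ has vertex set $\{0,1\}^\Lambda$, with an edge labeled $b$ between vectors that differ exactly in coordinate $b$. Every tree maps homomorphically into the cube, with any prescribed image for its root.

## 3 Saturated Graphs

This section introduces the problem and treats two settings in which large degree is enough.

### 3.1 The Problem Definition

An *obstacle* for a graph $G$ is a pattern that does not match $G$. Let $\mathrm{ob}_k(G)$ be the least size of an obstacle in $\mathcal L^k$, or $\infty$ if there is none. In the latter case, $G$ is *$k$-saturated*. Adding constraints to an obstacle yields an obstacle, so $\mathcal L^k_{\max}$ leads to the same notions.

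**$k$-Saturation Problem:** *Given* a graph $G$ over $\Lambda$, *decide* whether $G$ is $k$-saturated.

By lifting, the graph $U_k$ obtained from the cube by multiplying all vertices is $k$-saturated. Thus $G$ is $k$-saturated iff $G$ and $U_k$ are matched by the same patterns of $\mathcal L^k$.

### 3.2 Reachable Patterns

The refinement operator of [13, Sect. 4.3] selects a clique $Q$ of $H\langle\mathcal C\rangle$ with $\min\{k,|V(H)|\}$ vertices. It attaches a new leaf to one vertex of $Q$ and constrains this leaf against the others. Let $\mathcal R^k\subseteq\mathcal L^k_{\max}$ be the set of patterns *reachable* in this way from a single vertex.

**Proposition 1.** *Let $k\ge1$. A graph $G$ is matched by all patterns of $\mathcal R^k$ iff it has a nonempty subgraph of label degree at least $k$.*

*Proof.* Given such a subgraph, map the pattern into it in the order of its construction. Each new vertex has at least $k$ candidate images and must avoid at most $k-1$ of them.

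Suppose there is no such subgraph. Repeatedly deleting vertices orders $V(G)$ so that each vertex has, for some label, fewer than $k$ edges of that label to later vertices. Let $T$ be the complete rooted tree of depth $|V(G)|$ in which each inner vertex has, for each label, $k$ mutually constrained children. Under a match, every inner vertex would have a child with an earlier image. Hence $T$ is an obstacle.

It remains to see that a reachable pattern contains $T$. In a reachable pattern with at least $k$ vertices, every vertex $v$ lies in a $k$-clique $\{v,q_1,\dots,q_{k-1}\}$. We can give $v$ mutually constrained children $u_1,\dots,u_k$ by using the clique $\{v,u_1,\dots,u_{j-1},q_j,\dots,q_{k-1}\}$ for $u_j$. Repeating this step grows $T$. ∎

The deletion procedure tests this condition in polynomial time. It settles $1$-saturation, as all trees belong to $\mathcal R^1$. It also shows that an unlabeled graph with $|E|\ge2|V|>0$ is matched by all of $\mathcal R^3$. This density range occurs in the runtime experiments of [13].

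For $k\ge2$, take a path $v_0\dots v_{2k}$ and constrain all pairs among $v_0,v_2,\dots,v_{2k}$. This pattern has width $k$. It does not match $K_{k,k}$, since it needs $k+1$ distinct vertices on one side. Yet all of $\mathcal R^k$ matches $K_{k,k}$, so $\mathcal R^k\neq\mathcal L^k_{\max}$. For $k=2$ one sees this directly: the pattern is a $2$-tree on five vertices in which both leaves of the path have degree $3$. Thus, with the operator as printed, the completeness claim of [13, Theorem 2] must be restricted to $\mathcal R^k$.

### 3.3 Unlabeled Graphs

The graph $K_{k,k}$ shows that minimum degree $k$ does not force $k$-saturation. An additional logarithmic factor is enough. The second case of the proof is the usual random coloring argument for domatic partitions (cf. [7]).

**Theorem 1.** *Let $k\ge2$, $q=k+1$, and $r=\lceil 20q\ln q\rceil$. Every unlabeled graph of minimum degree at least $10r$ is $k$-saturated.*

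*Proof.* It suffices to find a nonempty subgraph, with vertices colored by $q$ colors, in which every vertex has a neighbor of every color. Indeed, we can then color $H\langle\mathcal C\rangle$ properly and map $H$ greedily, preserving colors. Note that $r$ randomly colored vertices miss some color with probability at most $qe^{-r/q}\le q^{-19}$.

Take a bipartite subgraph of minimum degree at least $5r$, with sides $A$ and $B$ where $|A|\ge|B|$. Keep exactly $5r$ edges at each vertex of $A$. The set $B^+$ of vertices that now have degree above $20qr$ satisfies $|B^+|\le|A|/(4q)$.

Suppose that at least half of the vertices of $A$ have at least $r$ neighbors in $B^+$. For some coloring of $B^+$, at least $|A|/4\ge q|B^+|$ of them see all colors in $B^+$. Among the nonempty sets $A'$ of such vertices, choose a minimal one with $|A'|\ge q|B'|$, where $B'$ is the neighborhood of $A'$ in $B^+$. For nonempty $Y\subseteq B'$, minimality implies that at most $q(|B'|-|Y|)$ vertices of $A'$ have no neighbor in $Y$. So $Y$ has at least $q|Y|$ neighbors in $A'$. By Hall's theorem, the vertices of $B'$ have pairwise disjoint sets of $q$ neighbors in $A'$. Give each of these sets all $q$ colors and color the rest of $A'$ arbitrarily. Then $A'\cup B'$ spans the required subgraph.

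Otherwise, deleting $B^+$ leaves at least $2r|A|$ edges on at most $2|A|$ vertices. Hence there is a subgraph with all degrees between $r$ and $20qr$. Select $r$ neighbors of each of its vertices and color it randomly. Each selected set intersects at most $20qr^2$ selected sets, including itself. Since $r\le20q^2$ and $q\ge3$, we have $e\cdot q^{-19}\cdot20qr^2\le1$. By the Lovász Local Lemma [1], some coloring puts all colors on every selected set. ∎

## 4 Labeled Graphs

We construct labeled graphs from directed transition systems. After describing this translation, we reduce the patterns of a system to words with nested constraints, and then encode computations by such words.

### 4.1 Degree Conditions: A Negative Result

A *system* $S$ over an alphabet $\Sigma$ has a finite set $X$ of states, each declared *thin* or *fat*. It has a thin start state $s$ and successor sets $\delta(x,a)\subseteq X$ for $x\in X$ and $a\in\Sigma$. A *run from $x$* of a rooted pattern over $\Sigma$ assigns states to the vertices such that

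- the root receives $x$,
- a child entered by label $a$ from a parent in state $y$ receives a state in $\delta(y,a)$, and
- the two ends of a constraint never receive the same thin state.

An *obstacle* for $S$ is a rooted pattern with no run from $s$. We define $\mathrm{ob}_k(S)$ as for graphs.

For $k\ge2$, we build a graph $G_k(S)$ over $\Sigma\cup\{\lambda,\mu,\sigma\}$, where $\lambda,\mu,\sigma$ are new labels:

1. Take the states of $S$ and two vertices $(x,a)_1,(x,a)_2$ for all $x\in X$ and $a\in\Sigma$. Join $x$ to $(x,a)_1$ by label $a$, join $(x,a)_1$ to $(x,a)_2$ by label $\lambda$, and join $(x,a)_2$ to each state in $\delta(x,a)$ by label $\mu$.
2. Call the labels in $\Sigma$ *expected* at states, $\lambda$ expected at $(x,a)_1$, and $\mu$ expected at $(x,a)_2$. Add the cube over $\Sigma\cup\{\lambda,\mu\}$, with unit vectors $u_b$. For each vertex $v$ of step 1 and each label $b\ne\sigma$ not expected at $v$, join $v$ to $u_b$ by label $b$. Call the result $B$.
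3. Multiply all vertices of $B$ except the thin states. Take $k+1$ disjoint copies of this graph, called *layers*. Join the start state of each layer to all vertices of the other layers by label $\sigma$.

**Lemma 1.** *The graph $G=G_k(S)$ has the following properties.*

*(i) $\mathrm{ob}_k(G)\ge\mathrm{ob}_k(S)$.*

*(ii) For every $j\ge2$, if $S$ has an obstacle of width at most $j$, then so does $G$.*

*(iii) If each successor set contains a fat state or at least $k$ states, then $G$ has label degree at least $k$.*

*Proof.* (i) Root a pattern $(H,\mathcal C)\in\mathcal L^k$ of size less than $\mathrm{ob}_k(S)$. Deleting the $\sigma$-edges splits $H$ into subtrees. Contract these subtrees in $H\langle\mathcal C\rangle$ and color the resulting minor properly with the $k+1$ layers. It suffices to match each subtree, with its internal constraints, in its layer so that its top vertex goes to $s$. The $\sigma$-edges and the constraints between different subtrees are then respected.

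Consider one subtree. Call a vertex *principal* if the label word leading to it from the top vertex belongs to $(\Sigma\lambda\mu)^*$, and *regular* if this word is a prefix of such a word. Delete the irregular vertices and contract each nonprincipal regular vertex into its nearest principal ancestor. Keep the letters from $\Sigma$ as edge labels, and keep only the original constraints between principal vertices. The resulting pattern over $\Sigma$ has width at most $k$ and size less than $\mathrm{ob}_k(S)$, so it has a run from $s$.

Extend this run to the other regular vertices using the vertices $(x,a)_1$ and $(x,a)_2$. An irregular child of a regular vertex is entered by an unexpected label $b$. Map it to $u_b$, and map its descendants into the cube. The homomorphism to $B$ obtained in this way lifts to the required match.

(ii) In the obstacle, replace each tree edge labeled $a$ by a path labeled $a,\lambda,\mu$, read from the parent. Take two copies of the result and join their roots by a $\sigma$-edge. The width is still at most $j$. In any match, one of the two roots is mapped to the start state of a layer, and its copy stays in that layer. An edge whose label is expected at a vertex can only lead forward along step 1. So the match yields a run of the obstacle from $s$, a contradiction.

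(iii) Each vertex has a $\sigma$-edge to the start states of the $k$ other layers. Each remaining label leads from it to a multiplied vertex or to at least $k$ states. ∎

As a first application, we use a familiar digraph of large out-degree, a tree whose leaves point back to their ancestors.

**Theorem 2.** *For every $d\ge2$, some graph over four edge labels has label degree at least $d$ and is not $2$-saturated.*

*Proof.* Let $\Sigma=\{a\}$. The states, all thin, are the words of length at most $d$ over $\{1,\dots,d\}$, and $s$ is the empty word. The successors of a word of length less than $d$ are its $d$ one-letter extensions. The successors of a word of length $d$ are its $d$ proper prefixes.

The path $v_0\dots v_{d+1}$, rooted at $v_0$ and with constraints $v_iv_{d+1}$ for $i<d$, has width $2$. A run from $s$ maps $v_0,\dots,v_{d-1}$ onto all successors of the state of $v_d$, leaving none for $v_{d+1}$. Now apply Lemma 1(ii) and (iii) to $G_d(S)$. ∎

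By Proposition 1, this graph and $U_d$ agree on all of $\mathcal R^d$, while a pattern of width $2$ separates them. For labeled graphs, no increase in the width therefore compensates for the unreachable patterns.

### 4.2 From Trees to Words

The next lemma allows us to work with width $2$ only.

**Lemma 2.** *Let $S^+$ arise from $S$ by adding a thin state $\omega$ to every successor set, together with a fat state $\omega'$ and the transitions $\delta(\omega,a)=\delta(\omega',a)=\{\omega'\}$ for all $a$, where $\omega$ and $\omega'$ are new. Then $\mathrm{ob}_{k+1}(S^+)\ge\mathrm{ob}_k(S)$, and the left side is finite if the right side is.*

*Proof.* Let $(H,\mathcal C)$ be a rooted pattern of width at most $k+1$ and size less than $\mathrm{ob}_k(S)$. Color a chordal completion of $H\langle\mathcal C\rangle$ properly with $k+2$ colors. Let $I$ be a color class, possibly empty, that avoids the root. The component of $H-I$ containing the root induces a pattern of width at most $k$, which has a run in $S$. The children leaving this component belong to the independent set $I$. Mapping them to $\omega$, and all remaining vertices to $\omega'$, gives a run in $S^+$.

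Conversely, let $P$ be an obstacle for $S$ of width at most $k$, with root $\rho$. For each vertex $v\neq\rho$ of $P$, add a copy $P_v$ of $P$ that shares only the root. Constrain $v$ against all nonroot vertices of $P_v$. The width is at most $k+1$: make $\rho$ adjacent to all of $P$, make $v$ adjacent to all of $P_v$, and glue along the edges $\rho v$.

A run in $S^+$ from $s$ must leave the states of $S$ somewhere on $P$, so it maps some $v$ to $\omega$. Then it avoids $\omega$ on $P_v$ and is a run of $P_v$ in $S$, a contradiction. ∎

An *arc word* is a word $a_1\dots a_\ell$ with a set of *arcs* $(i,j)$, $0\le i<j\le\ell$, such that no two arcs $(i,j),(i',j')$ satisfy $i<i'<j<j'$. We regard it as a path pattern on the positions $0,\dots,\ell$, rooted at $0$, with the arcs as constraints. It is outerplanar and so has width at most $2$.

**Lemma 3.** *Suppose that, for every state $x$ and every thin state $f$, each nonempty arc word of length less than $h$ has a run from $x$ that does not end in $f$. Then $\mathrm{ob}_2(S)>h$.*

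*Proof.* Consider rooted patterns of width at most $2$ whose tree edges carry nonempty arc words, of total length less than $h$. Such a pattern stands for the ordinary pattern obtained by substituting these arc words for the edges. We show by induction on the number of vertices before substitution that it has a run from $s$. One vertex is trivial.

Turn each constraint parallel to a tree edge into an arc spanning the word on that edge. Choose a nonroot vertex $v$ with at most two neighbors in $H\langle\mathcal C\rangle$. One of them is its parent.

If $v$ has a child, then no remaining constraint involves $v$. Suppress $v$ and concatenate the two arc words. This does not raise the width or change the pattern represented, so induction applies.

Otherwise $v$ is a leaf with at most one remaining constraint $vu$. Delete $v$ and take a run by induction. The hypothesis extends it along the arc word leading to $v$, avoiding the state of $u$ at the end if that state is thin. ∎

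An *automaton* is a nondeterministic finite automaton over $\{0,1\}$, possibly with several initial states, whose states are declared thin or fat. It *accepts* an arc word if the arc word has a run from an initial state to an accepting state. Let $\mathrm{ob}(M)$ be the least length of an arc word rejected by $M$, or $\infty$ if there is none.

**Lemma 4.** *Let $\Sigma\supseteq\{0,1,\alpha,\vdash,\dashv\}$. From an automaton $M$ one can construct in polynomial time a system $S$ over $\Sigma$ such that $\mathrm{ob}_2(S)\ge\mathrm{ob}(M)$, and the left side is finite if the right side is. Each successor set of $S$ contains a fat state or at least two states.*

*Proof.* Add to $M$ a fat, initial, nonaccepting state $d$. Make $d$ a successor of every state on both bits, with no transitions leaving $d$ other than these loops. This does not change which arc words are accepted. Let $M_1,M_2$ be copies of the result, containing $d_1,d_2$.

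The system consists of $M_1$, $M_2$, thin states $s,o_1,o_2$, and a fat state $\top$. Bits act inside each $M_i$ as before. Furthermore,

- $\delta(s,\alpha)=\{o_1,o_2\}$,
- $\delta(o_i,\vdash)$ is the set of initial states of $M_i$, and
- for $y$ in $M_i$, the set $\delta(y,\dashv)$ is $\{s,o_i,\top\}$ if $y$ is accepting and $\{s,o_i\}$ otherwise.

All other successor sets are $\{\top\}$.

Suppose $M$ rejects an arc word $u$. Form $\alpha\,{\vdash}\,u\,{\dashv}$, keep the arcs of $u$, and add arcs from positions $0$ and $1$ to the last position. A run from $s$ visits some $o_i$ and then reads $u$ in $M_i$, finishing in a nonaccepting state. Its last state is thus $s$ or $o_i$, and the new arcs forbid both. So we have an obstacle of width at most $2$.

For the inequality, we verify the hypothesis of Lemma 3 for nonempty arc words of length less than $\mathrm{ob}(M)$. The case $x=\top$ is trivial.

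*Case $x=o_i$.* If the word begins with ${\vdash}\,u\,{\dashv}$ for some $u\in\{0,1\}^*$, follow an accepting run that respects the arcs within $u$, and then stay in $\top$. Otherwise there is a run that uses only $d_i$ and $\top$ after its start. In both cases the run ends in a fat state, visits $o_i$ once, and avoids $s$.

*Case $x=s$.* If the first letter is not $\alpha$, go to $\top$. Otherwise choose $o_i\ne f$ and, if letters remain, continue as in the previous case.

*Case $x\in M_i$.* Move to $d_i$ as long as bits are read. If the word ends there, we are done. If the next letter is not $\dashv$, go to $\top$. If it is $\dashv$ and is the last letter, choose a state in $\{s,o_i\}\setminus\{f\}$. If another letter follows $\dashv$, that letter leads to $\top$ from at least one of $s$ and $o_i$, and we choose such a state. No thin state occurs twice in these runs. ∎

### 4.3 Computing with Punctured Sums

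We describe alternating computations as follows. A *game* has configurations $\gamma\in\{0,1\}^n$ and an initial configuration $\gamma_0$. Boolean circuits specify which configurations are *accepting* and, for $\epsilon=\pm1$, when one configuration is an *$\epsilon$-successor* of another. A *derivation* of $\gamma$ is a finite binary tree of configurations with root $\gamma$ and accepting leaves, in which the two children of each inner node are a $1$-successor and a $(-1)$-successor of that node.

Let $\mathrm{cost}(\gamma)$ be the least number of leaves of a derivation, and let $\mathrm{cost}_\epsilon(\gamma)$ be the least cost of an $\epsilon$-successor, where $\min\emptyset=\infty$. Then $\mathrm{cost}(\gamma)\le\mathrm{cost}_1(\gamma)+\mathrm{cost}_{-1}(\gamma)$.

Deciding whether $\mathrm{cost}(\gamma_0)<\infty$ is EXPTIME-hard, because EXPTIME equals alternating polynomial space [3]. Indeed, take a machine with two moves in each nonhalting configuration. At a universal configuration, assign one move to each value of $\epsilon$. At an existential configuration, allow both moves for both values.

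We simulate games by generation in a direct power of a finite algebra, a strategy known from the work of Kozik [11]. Here the operation is dictated by the patterns. It is the *punctured sum*

$$A*B=(A+B)\setminus\{0\},\qquad A,B\subseteq\mathbb Z_{13}.$$

The sum will correspond to concatenating two paths, and the removal of $0$ to a constraint between the ends.

The Cauchy–Davenport inequality states that $|A+B|\ge\min\{13,|A|+|B|-1\}$ for nonempty $A$ and $B$. It gives:

**(F0)** If $|A|,|B|\ge2$, then $|A*B|\ge2$, with equality only if $|A|=|B|=2$.

The elements $\pm2^e$ for $0\le e\le5$ are exactly the nonzero elements of $\mathbb Z_{13}$. So every two-element subset, or *pair*, can be written uniquely as

$$[e,c]=\{(c-1)2^e,\ (c+1)2^e\},\qquad e\in\{0,\dots,5\},\ c\in\mathbb Z_{13}.$$

We call $e$ its *exponent* and $c$ its *center*. Exponents are always reduced modulo $6$ to this range. The sum of two pairs with different exponents has four elements, whereas

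$$[e,c]+[e,c']=2^e\cdot\{c+c'-2,\ c+c',\ c+c'+2\}.$$

Hence $[e,c]*[e',c']$ is a pair iff $e=e'$ and $c+c'\in\{0,2,-2\}$. In these three cases it equals $[e+1,0]$, $[e,3]$, and $[e,-3]$, respectively.

For $t\in\{0,1,-1\}$, call $\langle e,t\rangle=[e,3t]$ a *digit* with *sign* $t$. A *move* leads from $\langle e,t\rangle$ either to $\langle e+1,0\rangle$ or to $\langle e,t'\rangle$ with $t'\notin\{0,t\}$. The *switch* of the move is $[e,2t'-3t]$, where $t'$ is the new sign. Digits and switches have centers in $\{0,\pm2,\pm3,\pm5\}$, so none of them contains $0$. Moreover:

**(F1)** The product $\langle e,t\rangle*\langle e',t'\rangle$ is a pair iff $e'=e$ and $t'=-t$. It then equals $\langle e+1,0\rangle$.

**(F2)** The product of a digit and the switch of a move is a pair iff the move starts at this digit. It then equals the digit at which the move ends.

For (F1), note that $\pm3,\pm6\notin\{0,\pm2\}$. For (F2), a digit of sign $t''$ gives the center sum $3(t''-t)+2t'$. This lies in $\{0,\pm2\}$ only for $t''=t$, since $\pm3,\pm6\notin\{0,\pm2,\pm4\}$ modulo $13$.

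We apply $*$ coordinatewise to vectors indexed by $0,\dots,n+1$. A vector $v$ of digits $\langle e_p,t_p\rangle$ has *phase* $(t_0,t_{n+1})$ and encodes the configuration

$$\mathrm{conf}(v)=(e_1-e_0,\dots,e_n-e_0)\bmod2.$$

A *step* $v\to v'$ makes one move in every coordinate, and its switch is the vector of the switches of these moves. The *generators* are the following vectors, where $\epsilon=\pm1$:

- **(G1)** digit vectors with all signs $0$ that encode an accepting configuration;
- **(G2)** switches of steps $v\to v'$ from phase $(0,0)$ to phase $(-\epsilon,1)$ such that $\mathrm{conf}(v)$ is an $\epsilon$-successor of $\mathrm{conf}(v')$;
- **(G3)** switches of steps $v\to v'$ from phase $(-\epsilon,1)$ to phase $(\epsilon,0)$ such that $\mathrm{conf}(v)=\mathrm{conf}(v')$.

A *term* is a fully bracketed product of generators, and its *length* is the number of factors. Fix a digit vector $z$ with all signs $0$ and $\mathrm{conf}(z)=\gamma_0$.

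**Lemma 5.** *(i) If $\mathrm{cost}(\gamma_0)<\infty$, then some term has value $z$.*

*(ii) A term whose value is contained in $z$ in every coordinate has length at least $\mathrm{cost}(\gamma_0)$.*

*Proof.* (i) Let $w$ be any digit vector with all signs $0$ that encodes a configuration $\gamma$ of finite cost. We show by induction on this cost that $w$ is the value of a term. If $\gamma$ is accepting, then $w$ is a generator.

Otherwise write $w_p=\langle e_p+1,0\rangle$. Fix $\epsilon$ and an $\epsilon$-successor $\gamma'$ of smaller cost. Define $v,v',v''$ as follows, where $1\le p\le n$ and congruences are modulo $2$.

| coordinate | $v$ | $v'$ | $v''$ |
|---|---|---|---|
| $0$ | $\langle e_0,0\rangle$ | $\langle e_0,-\epsilon\rangle$ | $\langle e_0,\epsilon\rangle$ |
| $p$ with $e_p-e_0\equiv\gamma'_p$ | $\langle e_p,0\rangle$ | $\langle e_p,-\epsilon\rangle$ | $\langle e_p,\epsilon\rangle$ |
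| $p$ with $e_p-e_0\not\equiv\gamma'_p$ | $\langle e_p-1,0\rangle$ | $\langle e_p,0\rangle$ | $\langle e_p,\epsilon\rangle$ |
| $n+1$ | $\langle e_{n+1}-1,0\rangle$ | $\langle e_{n+1}-1,1\rangle$ | $\langle e_{n+1},0\rangle$ |

Then $\mathrm{conf}(v)=\gamma'$, so $v$ is a value by induction. Also $\mathrm{conf}(v')=\mathrm{conf}(v'')=\gamma$, and the steps $v\to v'$ and $v'\to v''$ are as in (G2) and (G3). By (F2), $v''$ is a value. By (F1), the product of the two vectors $v''$ for $\epsilon=\pm1$ is $w$.

(ii) By (F0), the value of the term equals $z$, and the values of all subterms consist of pairs. Call a subterm *proper* unless it is a single generator of type (G2) or (G3). These generators have center $2$ or $-3$ in coordinate $n+1$, so the whole term is proper. We claim that the value of each proper subterm is a digit vector $v$ such that either

- $v$ has phase $(0,0)$ and the subterm has length at least $\mathrm{cost}(\mathrm{conf}(v))$, or
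- for some $\epsilon$, $v$ has phase $(-\epsilon,1)$ or $(\epsilon,0)$ and the subterm has length at least $\mathrm{cost}_\epsilon(\mathrm{conf}(v))$.

Applied to the whole term, this proves (ii). The claim holds for (G1), so consider a product of two subterms.

They cannot both be improper, since their centers in coordinate $n+1$ would sum to $4$, $-1$, or $-6$. If exactly one is improper, it is the switch of a step $v\to v'$ as in (G2) or (G3). By (F2), the other subterm has value $v$ and the product has value $v'$. The claim follows from the condition on the step.

If both are proper, then by (F1) their values have equal exponents and opposite signs. In particular, they encode the same configuration $\gamma$. Their signs in coordinate $n+1$ lie in $\{0,1\}$ and hence are $0$. So their phases are both $(0,0)$, or they are $(1,0)$ and $(-1,0)$. In either case their total length is at least $\mathrm{cost}(\gamma)$. The product has phase $(0,0)$, and it encodes $\gamma$ because all exponents increase by one. ∎

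We now evaluate terms by arc words. As in the classical reduction to universality of automata [12], the automaton accepts whenever it can guess a flaw in its input.

**Lemma 6.** *From a game one can construct in polynomial time an automaton $M$ such that $\mathrm{ob}(M)\ge\mathrm{cost}(\gamma_0)$, and the left side is finite if the right side is.*

*Proof.* Write a vector of subsets of $\mathbb Z_{13}$ as $13(n+2)$ bits. That a vector is a generator can be verified in polynomial time, given the underlying step where applicable. The Cook–Levin construction thus yields a 3-CNF formula $\Phi$ on polynomially many variables, say $L$, such that the first $13(n+2)$ bits of its satisfying assignments are exactly the generators. Call a word *well-formed* if it is a nonempty concatenation of *blocks* of $L$ bits, each satisfying $\Phi$.

The automaton $M$ is a disjoint union of $n+3$ components. One of them has only fat states and accepts the words that are not well-formed. It does so by checking the length, or by guessing a block and a violated clause.

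There is one further component for each coordinate $p$. Its thin states are the elements of $\mathbb Z_{13}$, and they occur exactly at block boundaries. Its initial state is $0$, and its accepting states are the elements of $\mathbb Z_{13}\setminus z_p$. On a block encoding a generator $g$, it can pass from $x$ precisely to the states in $x+g_p$. Inside the block it uses fat states that store $x$, the position, and the bits of $g_p$ read so far.

Let $u$ be well-formed, and let $\tau$ be a bracketing of its sequence of generators. Let $A_\tau$ contain, for each subterm, the arc between the block boundaries enclosing it. Consider the part of $(u,A_\tau)$ that belongs to a subterm with value $v$. Its runs from $x$ in component $p$ end precisely in the states of $x+v_p$. For a generator this holds because $0\notin g_p$. For a product, concatenation adds the two sets of displacements, and the enclosing arc removes displacement $0$.

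Hence $M$ rejects $(u,A_\tau)$ iff the value of $\tau$ is contained in $z$ in every coordinate. Lemma 5(i) now gives the finiteness claim.

Conversely, let $(u,A)$ be any rejected arc word. Then $u$ is well-formed. Arcs with an end inside a block have no effect, since the state at that end is fat. The other arcs enclose sets of blocks that are pairwise nested or disjoint, so they are contained in $A_\tau$ for some bracketing $\tau$. Then $(u,A_\tau)$ is rejected as well. By Lemma 5(ii), $u$ has at least $\mathrm{cost}(\gamma_0)$ blocks. ∎

### 4.4 The Complexity of Saturation

The matching upper bound follows by standard dynamic programming over graph expressions (cf. [4]).

**Proposition 2.** *Fix $k$ and $\Lambda$. For graphs $G,G'$ with at most $N$ vertices, one can decide in time $2^{O(N^{k+1})}$ whether some pattern of $\mathcal L^k$ matches exactly one of them. If so, there is such a pattern of size at most $2^{2^{O(N^{k+1})}}$.*

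*Proof.* A *piece* is an edge labeled multigraph with constraints, in which some vertices carry distinct names from $\{0,\dots,k\}$. Start from the pieces that have no parallel edges and in which all vertices are named. Allow two operations: erasing a name, and gluing two pieces along equally named vertices. The nameless pieces obtained in this way whose edges form a tree are exactly the patterns of $\mathcal L^k$.

The *profile* of a piece records

- the names in use and which of them are connected by edges,
- whether the edges contain a cycle, counting parallel edges as a cycle,
- the number of components without a name, capped at $2$, and
- for each of $G$ and $G'$, the set of restrictions of matches to the named vertices.

There are $2^{O(N^{k+1})}$ profiles, and the profile of the result of an operation is computable in polynomial time from the profiles of the operands. Compute all attainable profiles in rounds, and look for the profile of a nameless tree that matches exactly one of the graphs. Each round before the last adds a profile and at most doubles the size of the largest representative. ∎

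The pieces of the reduction can now be put together.

**Theorem 3.** *Fix $k\ge2$ and an alphabet $\Lambda$ of at least eight edge labels.*

*(i) The $k$-Saturation Problem is EXPTIME-complete, even for graphs of label degree at least $k$.*

*(ii) There are $\varepsilon>0$ and graphs $G$ with arbitrarily large numbers $N$ of vertices such that*
$$2^{2^{N^{\varepsilon}}}\le\mathrm{ob}_k(G)<\infty.$$

*Proof.* Membership in EXPTIME follows from Proposition 2 with $G'=U_k$.

Given a game, construct $M$ by Lemma 6. Construct a system $S_2$ over $|\Lambda|-3\ge5$ letters by Lemma 4. Apply Lemma 2 a total of $k-2$ times to obtain $S_k$, and put $G=G_k(S_k)$. This takes polynomial time, and

$$\mathrm{ob}_k(G)\ \ge\ \mathrm{ob}_k(S_k)\ \ge\ \mathrm{ob}_2(S_2)\ \ge\ \mathrm{ob}(M)\ \ge\ \mathrm{cost}(\gamma_0).$$

By Lemmas 6, 4, 2, and 1, all these numbers are finite if the last one is. So $G$ is $k$-saturated iff $\mathrm{cost}(\gamma_0)=\infty$. As EXPTIME is closed under complement, this proves hardness. Each successor set of $S_k$ contains a fat state or at least $k$ states, so $G$ has label degree at least $k$ by Lemma 1(iii).

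For (ii), read configurations as integers $0,\dots,2^n-1$. Let only $0$ be accepting, and let $\gamma-1$ be the only $\epsilon$-successor of $\gamma>0$ for both values of $\epsilon$. Then $\mathrm{cost}(\gamma)=2^\gamma$. For $\gamma_0=2^n-1$, we obtain a graph with at least $n$ and at most $n^{O(1)}$ vertices such that $2^{2^n-1}\le\mathrm{ob}_k(G)<\infty$. ∎

Together with Proposition 2, comparison with $U_k$ yields the following.

**Corollary 1.** *For fixed $k\ge2$ and a fixed alphabet of at least eight edge labels, deciding whether two graphs are matched by the same patterns of $\mathcal L^k$ is EXPTIME-complete. This remains true if one of them is the fixed graph $U_k$.*

## 5 Concluding Remarks

Whether a graph is matched by all reachable patterns can be decided by repeatedly deleting vertices of small degree. For the full language with at least eight edge labels, the same question is polynomial for $k=1$ and EXPTIME-complete for every fixed $k\ge2$. All graphs produced by the reduction are matched by all of $\mathcal R^k$, so the hardness comes entirely from the patterns that the refinement operator misses. For $k=2$, each of these graphs that is not saturated even has an obstacle whose tree is a path.

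These are worst-case statements about patterns of unbounded size. They do not conflict with the good predictive performance of small patterns reported in [13]. They do show that a size bound which preserves all distinctions between labeled graphs must in general be doubly exponential.

Two questions remain open. First, the least minimum degree forcing $k$-saturation of unlabeled graphs lies between $k+1$ and $O(k\log k)$ for $k\ge2$, and we do not know whether it is linear in $k$. Second, we have not determined the complexity of saturation for fewer than eight labels, in particular for unlabeled graphs.
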